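# Which Potentials Does Softmax Attention Have? Factorization and Cartesian Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent criterion decides whether one softmax attention head with a fixed memory is a gradient, using linear equations indexed by sums of key pairs. Those equations were solved for memories with distinct pair sums and for binary cubes. We determine the form of the potential for arbitrary real keys, arbitrary logit biases, and any number of heads. Apart from a linear term, every potential consists of logarithms of irreducible factors of the partition functions, one-variable integrals attached to collinear factors, and a quotient term that is needed only when factors repeat. For normalized keys we solve the equations completely: a head is a gradient exactly when its values scale each block of the finest Cartesian splitting of its memory by a constant, up to translation. With $r$ blocks in dimension $d$, the conservative values form a space of dimension $d+r$. In particular, a prime number of distinct normalized keys always forces a common scale, however many pair sums collide. Among distinct normalized keys, Jacobian asymmetry becomes an ill-conditioned test only near Cartesian products.

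## 1 Introduction

An attention head returns a softmax average of stored values (Vaswani et al., 2017). If the values equal the keys, this average is the gradient of a log-partition function, which underlies the energy of modern Hopfield networks (Ramsauer et al., 2021). Practical layers untie values from keys, add several heads, and often normalize the keys (Henry et al., 2020). We ask which potentials such layers can have, and which memories allow more than the Hopfield potential.

Earlier work gives tests for the existence of a potential. Im et al. (2016) used Jacobian symmetry for auto-encoders, and Smart et al. (2025) wrote the corresponding condition for attention. The closest result is Theorem 1 of Anonymous (2026), which reduces symmetry for one head to a finite linear system with one matrix equation per key-pair sum. That paper solves the system for noncollinear keys with distinct pair sums and for invertible affine images of the full binary cube. It leaves other collision patterns unsolved, and does not treat several heads or queries on a sphere.

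Our starting point is a known connection between closed differential forms and factorization. A closed rational one-form has a primitive made of a rational function and logarithms; Chen et al. (2026) give a proof and its history. Ruppert (1986), Gao (2003), and Shaker (2009) used closed forms to detect and count factors of polynomials. These results apply to keys in a discrete lattice. General real keys produce more algebraically independent exponentials than there are query coordinates, so Jacobian symmetry gives only some of the equations that the rational theory requires. The rational conclusion is then false, as an example in Section 3 shows.

We prove the correct statement for all real keys (Theorem 1). A transcendence theorem of Ax (1971) confines the exceptions to factors with collinear exponents, which contribute one-variable integrals. Related one-variable exceptions occur in the factorization of exponential sums (Ritt, 1927) and in the integration of hyperexponential forms (Combot, 2019).

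We then classify the conservative values of every memory whose keys lie on an ellipsoid (Theorem 5). This contains the binary-cube classification of Anonymous (2026) and makes no assumption about collisions. It needs more than factorization, even for integer keys, because terms in a product can cancel. Products with spherical support were studied by Aoki and Kawanoue (2025), who characterize root systems through their denominator formulae. We show that the gradient condition rules out all cancellation between factors that carry different scales.

## 2 Setup and Factorization Structure

Head $\nu\in\{1,\dots,H\}$ has a finite nonempty key set $K_\nu\subset\mathbb R^d$, weights $w_{\nu k}>0$, and effective values $u_{\nu k}\in\mathbb R^d$. Put

$$
Z_\nu(q)=\sum_{k\in K_\nu}w_{\nu k}e^{k\cdot q},\qquad
F_\nu(q)=\frac{\sum_{k\in K_\nu}w_{\nu k}e^{k\cdot q}u_{\nu k}}{Z_\nu(q)},\qquad
F=\sum_\nu F_\nu. \tag{1}
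$$

The inverse temperature and query projection are absorbed into the keys, and the output projection into the values. The weights encode logit biases. Repeated keys are merged by adding their weights and taking the weighted mean of their values. For one head we drop $\nu$ and put $P=|K|$.

The map $F$ is *conservative* if it is a gradient on $\mathbb R^d$. For one head with fixed keys and weights, $\mathcal C$ denotes the vector space of conservative values.

Let $\Lambda\subset\mathbb R^d$ be any finitely generated additive group containing the keys, and let

$$
R=\Big\{\text{finite sums }\sum_{\lambda\in\Lambda}f[\lambda]\,e^{\lambda\cdot q}\ :\ f[\lambda]\in\mathbb C\Big\}.
$$

Distinct exponentials are linearly independent on every nonempty open set. A basis $\lambda_1,\dots,\lambda_N$ of $\Lambda$ therefore identifies $R$ with the Laurent polynomial ring in $z_n=e^{\lambda_n\cdot q}$. The rank $N$ may exceed $d$. This ring has unique factorization, and its units are the nonzero monomials.

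Write $\operatorname{supp}f$ for the set of exponents of $f$ and $\operatorname{Newt}f$ for its convex hull. We use Ostrowski's identity $\operatorname{Newt}(fg)=\operatorname{Newt}f+\operatorname{Newt}g$ (see Gao and Lauder, 2001).

For a unit vector $v$, let $R_v\subset R$ consist of the sums supported on $\mathbb Rv$. These are functions of $v\cdot q$. We fix one $v$ for each line. An irreducible element is a *ridge prime* of direction $v$ if its support lies on a line parallel to $v$, so that a unit multiple belongs to $R_v$.

Let $Z$ be a least common multiple of $Z_1,\dots,Z_H$, with $Z=Z_1$ for one head. Factor it as

$$
Z=(\text{unit})\prod_{j=1}^{s}p_j^{m_j}\prod_{v\in\mathcal V}A_v. \tag{2}
$$

The $p_j$ are the distinct non-ridge primes of $Z$, and $A_v\in R_v$ collects its ridge primes of direction $v$ with multiplicity. Every factor divides the positive function $\prod_\nu Z_\nu$. It therefore has no real zero and has a smooth complex logarithm on $\mathbb R^d$.

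## 3 Exact Potentials for Arbitrary Memories

**Theorem 1 (Normal form of attention potentials).** *For the map (1), the following are equivalent:*

1. *$DF$ is symmetric on some nonempty open set.*
2. *$F$ is conservative.*
3. *$F=\nabla\Phi$, where*

$$
\Phi(q)=b\cdot q+\sum_{j=1}^s\alpha_j\log p_j(q)+\sum_{v\in\mathcal V}\varphi_v(v\cdot q)+\frac{g(q)}{\prod_jp_j(q)^{m_j-1}\prod_vA_v(q)^{n}} \tag{3}
$$

*and $\varphi_v'(v\cdot q)=B_v(q)/A_v(q)^n$, for some $b\in\mathbb C^d$, $\alpha_j\in\mathbb C$, $B_v\in R_v$, $g\in R$, and $n\ge1$.*

*For $d\ge3$, they are also equivalent to:*

4. *On some nonempty open subset of a sphere centered at the origin, the tangential part of $F$ is a Riemannian gradient.*

*If $Z$ has no repeated prime factor, one can take $g=0$, $n=1$, and $\operatorname{supp}B_v\subset\operatorname{Newt}A_v$.*

*Proof outline.* Partial fractions split a curl-free field into curl-free pieces, one for each prime. Subtracting gradients reduces each piece to a simple pole. Ax's theorem makes the residue constant at a non-ridge prime, while a ridge prime leaves a one-variable field. A differential-ideal argument removes the extra poles introduced along the way. Appendix A gives the complete proof. □

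Since $F$ is real, $\operatorname{Re}\Phi$ is a real potential. For one head, the values are recovered from $Z\nabla\Phi=\sum_kw_ku_ke^{k\cdot q}$. A function (3) is thus realized by the given memory exactly when $Z\nabla\Phi$ is a real exponential sum supported on $K$.

Each nonlinear part of (3) is needed, even for one head.

- **Logarithms.** Take unit weights, keys $(i,j,i^2+j^2)$, and values $(i,0,i^2)$ for $i,j\in\{0,1,2\}$. Then $F=\nabla\log\sum_ie^{iq_1+i^2q_3}$, the logarithmic gradient of a proper factor of $Z$.
- **Ridge integrals.** Take unit weights on $\{0,1,\sqrt2\}\times\{0,1\}$, and put $A=1+e^{q_1}+e^{\sqrt2q_1}$. The attention map $F=(1/A,0)$ is conservative. The prime factors of $Z$ are $A$ and $1+e^{q_2}$, and $1=bA+\alpha\,\partial_1A$ has no solution in constants. The conclusion of the rational theory therefore fails.
- **Quotients.** Take $Z=p^2$ with $p=1+e^{q_1}+e^{q_2}$. Then $\nabla(1/p)=-\nabla p/Z$ is an attention map.

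### 3.1 One independent key forces a common scale

**Corollary 2 (Factor count).** *Consider one head whose partition function has $s$ prime factors, none repeated and none ridge. Then $\dim\mathcal C\le d+s$. If $s=1$, then*

$$
F\text{ is conservative}\iff u_k=\alpha k+b\ \text{ for some }\alpha\in\mathbb R,\ b\in\mathbb R^d. \tag{4}
$$

*In particular, (4) holds if the keys are noncollinear and one of them lies outside the rational affine span of the others.*

*Proof.* By Theorem 1, every conservative field lies in the complex span of the constants and the $s$ fields $\nabla p_j/p_j$. The field determines the values, which gives the bound. For $s=1$ we obtain $F=b+\alpha\nabla Z/Z$, and comparing coefficients gives (4).

For the last assertion, translate one of the other keys to zero, which leaves $F$ unchanged. Let the keys generate $\Lambda$. The distinguished key supplies a Laurent variable $z$ that is absent from all other terms. Thus $Z=Z_0+wz$ with $Z_0\ne0$ free of $z$. This element is irreducible, and its support is noncollinear. □

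The remaining keys may have any pattern of pair-sum collisions.

### 3.2 Coprime heads cannot cancel each other's curl

**Proposition 3 (Separation of heads).** *If the $Z_\nu$ are pairwise coprime, then $F$ is conservative if and only if every $F_\nu$ is. This applies whenever the spaces $\operatorname{span}(K_\nu-K_\nu)$ have pairwise zero intersection.*

*Proof.* An entry $\gamma_\nu$ of $DF_\nu-DF_\nu^\top$ lies in $Z_\nu^{-2}R$. If $\sum_\nu\gamma_\nu=0$, coprimality gives $\gamma_\nu\in R$. The matrix $DF_\nu$ is a covariance under the softmax weights, so it tends to zero at both ends of a generic line. No nonzero exponential sum does so. Hence $\gamma_\nu=0$. The converse is immediate.

For the last assertion, the Newton polytope of a common factor of two heads is parallel to both spaces. It is therefore a point, and the factor is a unit. □

## 4 Complete Classification for Normalized Keys

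Call a memory *normalized* if its keys lie on an ellipsoid

$$
\{k:\ (k-o)^\top M(k-o)=1\},\qquad M=M^\top\succ0. \tag{5}
$$

This covers unit vectors and their images under injective affine maps, such as nonzero coordinate gains followed by a full-rank embedding into query space.

Fix $k_*\in K$, put $W=\operatorname{span}(K-K)$, and draw a random key $X$ with probabilities proportional to $w_k$. A *Cartesian splitting* is a decomposition $W=W_1\oplus\dots\oplus W_r$ into nonzero subspaces for which the components of $X-k_*$ are independent. Write $k^{(j)}$ for the $W_j$ component of $k-k_*$. Then

$$
K=k_*+K_1+\dots+K_r,\qquad K_j\subset W_j,\qquad P=\prod_j|K_j|,\qquad |K_j|\ge2. \tag{6}
$$

For equal weights, independence is the same as this product structure of $K$.

**Lemma 4 (Finest splitting).** *Every memory has a unique Cartesian splitting, up to order, that refines all the others.*

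*Proof.* Take two splittings $(W_i)$ and $(W'_j)$. An edge of a product polytope is parallel to one factor, so each edge of $\operatorname{conv}K$ is parallel to some $W_i\cap W'_j$. The edges span $W$, and hence $W=\bigoplus_{i,j}(W_i\cap W'_j)$.

Both splittings remain independent under every exponential tilt of the weights. Components in two different intersections thus have zero covariance under every tilt. The log moment generating function has block-diagonal Hessian, so it is a sum over the blocks. The nonzero intersections therefore form a splitting. It follows that a splitting with the most blocks refines every other one. □

**Theorem 5 (Cartesian rigidity).** *Consider one head with normalized keys and arbitrary positive weights. Let $W_1\oplus\dots\oplus W_r$ be its finest Cartesian splitting. Then $F$ is conservative if and only if*

$$
u_k=b+\sum_{j=1}^r\alpha_jk^{(j)}\qquad(k\in K) \tag{7}
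$$

*for some $b\in\mathbb R^d$ and $\alpha_1,\dots,\alpha_r\in\mathbb R$. Consequently $\dim\mathcal C=d+r$. A potential is*

$$
\Phi(q)=b\cdot q+\sum_{j=1}^r\alpha_j\log\mathbb E\,e^{q\cdot X^{(j)}}, \tag{8}
$$

*and it is convex if and only if every $\alpha_j\ge0$.*

*Proof outline.* Theorem 1 and the edges of $\operatorname{conv}K$ give a factorization $Z=\prod_jf_j$ with $F=b+\sum_j\alpha_j\nabla f_j/f_j$ and distinct $\alpha_j$. Suppose some exponent cancels in this product. The ellipsoid forces an extreme cancelled exponent to be reachable from a key through three different factors separately. This property can be carried along a path of edges across the polytope, which gives a contradiction. Without cancellation, the ellipsoid makes the factors mutually orthogonal. Appendix B gives the complete proof. □

The ellipsoid cannot be replaced by convex position. The nine keys in the first example of Section 3 are all vertices of their convex hull, yet their conservative values are not an affine function of the keys.

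Theorem 5 and Proposition 3 together classify multi-head layers with normalized keys whose key spaces have pairwise zero intersection: every head must satisfy (7).

### 4.1 Collisions alone create no freedom

**Corollary 6 (Extreme dimensions).** *Consider a normalized memory with $P\ge2$ distinct keys.*

1. *The number $r$ is at most the number of prime factors of $P$, counted with multiplicity. In particular, (4) holds when $P$ is prime.*
2. *$\dim\mathcal C\le2d$, with equality exactly for invertible affine images of $\{-1,1\}^d$ with product weights.*

*Proof.* The first part follows from (6). For the second, $r\le d$, with equality exactly when there are $d$ one-dimensional blocks. A line meets an ellipsoid in at most two points, so each $K_j$ then has two elements. □

Anonymous (2026) shows that, near the binary square, small curl need not imply a small distance to $\mathcal C$. For normalized keys that stay apart, Theorem 5 shows that Cartesian products are the only source of this failure.

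**Corollary 7 (Uniform conditioning).** *Let $\Omega\subset\mathbb R^d$ be bounded, open, and nonempty. Let $\mathcal K$ be a compact set of $P$-tuples of distinct unit vectors, each having $r=1$ under equal weights. There is a constant $C$ such that, for every $K\in\mathcal K$ and every value matrix $U$,*

$$
\min_{\alpha,b}\sum_{k\in K}\|u_k-\alpha k-b\|^2\le C\int_\Omega\|DF-DF^\top\|_F^2\,dq. \tag{9}
$$

*For prime $P$, the set $\mathcal K$ may consist of all tuples of unit vectors with pairwise distances at least a fixed $\delta>0$.*

*Proof.* The integral is a positive-semidefinite quadratic form in $U$ that depends continuously on $K$. By Theorems 1 and 5, its kernel is the space (4), of constant dimension $d+1$. Unless the form is zero, when there is nothing to prove, its $(d+2)$nd smallest eigenvalue is positive and continuous on $\mathcal K$. It therefore has a positive minimum. □

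## 5 Discussion and Conclusion

The potentials of fixed-memory attention are governed by the factors of the partition functions. For normalized keys, the only factors that can carry separate scales are the independent Cartesian blocks of the memory. Pair-sum collisions matter there only when they assemble into such a product.

Three limitations remain. For keys that are not normalized, Theorem 1 gives the form of every potential, but the support condition following it still selects the admissible coefficients. The constant in Corollary 7 comes from compactness and is not explicit. Finally, all results concern fixed memories and a linear return.

## A Proof of the normal form

Let $E$ and $E_v$ be the fraction fields of $R$ and $R_v$. For a prime $p$, let $\mathcal O_p\subset E$ be the ring of elements without a pole at $p$. Put

$$
(x\wedge y)_{ab}=x_ay_b-x_by_a,\qquad(\operatorname{curl}X)_{ab}=\partial_aX_b-\partial_bX_a.
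$$

In this appendix $X$ denotes a field in $E^d$, and it is *closed* if its curl vanishes. Condition 1 of Theorem 1 says that $F$ is closed. The implications $3\Rightarrow2\Rightarrow1$ and $2\Rightarrow4$ are immediate. Sections A.1–A.4 prove $1\Rightarrow3$, and Section A.5 proves $4\Rightarrow1$.

We use one observation repeatedly. For $0\ne f\in R$ and $\xi\in\mathbb R^d$,

$$
f\mid\partial_\xi f\quad\Longrightarrow\quad\xi\cdot\lambda\text{ is constant for }\lambda\in\operatorname{supp}f. \tag{10}
$$

Indeed, $\operatorname{supp}\partial_\xi f\subset\operatorname{supp}f$, so Ostrowski's identity forces the quotient to be a constant. This has three consequences.

- **(a)** Every prime satisfies $\nabla p\not\equiv0\pmod p$. Hence, if $h$ has a pole of order $n\ge1$ at $p$, then $\nabla h$ has a pole of order $n+1$.
- **(b)** If $\nabla p\wedge\lambda\equiv0\pmod p$ for a nonzero real $\lambda$, then $p$ is ridge. This holds because $p\mid\partial_\xi p$ for every $\xi\perp\lambda$.
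- **(c)** If $\psi\in E$ and $\partial_\xi\psi=0$ for all $\xi\perp v$, then $\psi\in E_v$. To see this, write $0\ne\psi=f/g$ in lowest terms. Then $f\mid\partial_\xi f$ and $g\mid\partial_\xi g$, with equal quotients. Both supports therefore lie on the same line parallel to $v$.

### A.1 Residues at non-ridge primes are constant

We use Theorem 3 of Ax (1971), in the following form.

> Let $L$ be a field of characteristic zero and $\Delta$ a set of derivations of $L$ with common field of constants $C$. Let $y_1,\dots,y_N,z_1,\dots,z_N\in L^\times$ satisfy $Dy_n=Dz_n/z_n$ for all $D\in\Delta$. If the $y_n$ are $\mathbb Q$-linearly independent modulo $C$, then $\operatorname{trdeg}_CC(y,z)\ge N+\operatorname{rank}(Dy_n)_{D,n}$.

**Lemma 8 (Residues).** *Let $X=Y/p^m$ be closed, with $m\ge1$ and $Y\in\mathcal O_p^d$. Then $Y\equiv\rho\nabla p\pmod p$ for some $\rho\in\mathcal O_p$. If $m=1$, the following also hold.*

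1. *If $p$ is ridge of direction $v$, then $\xi\cdot X\in\mathcal O_p$ for every $\xi\perp v$.*
2. *If $p$ is not ridge, then $X-\alpha\nabla p/p\in\mathcal O_p^d$ for some $\alpha\in\mathbb C$.*

*Proof.* Closedness reads $p\operatorname{curl}Y=m\nabla p\wedge Y$. Thus $\nabla p\wedge Y\equiv0$, and we may take $\rho=Y_a/\partial_ap$ for any $a$ with $\partial_ap\not\equiv0$. Part 1 follows from $p\mid\partial_\xi p$.

For part 2, write $X=\rho\nabla p/p+X'$ with $X'\in\mathcal O_p^d$. Taking the curl gives $\nabla p\wedge\nabla\rho\equiv0$. The derivations

$$
D_{ab}=(\partial_ap)\partial_b-(\partial_bp)\partial_a
$$

annihilate $p$. They therefore descend to the residue field $L_0=\mathcal O_p/(p)$, where they annihilate $\rho$. It suffices to show that their common constants are $\mathbb C$.

We may assume that $\Lambda$ spans $\mathbb R^d$. Otherwise we adjoin a basis of $\Lambda^\perp$, which only adds Laurent variables and keeps $p$ prime. Let $L=L_0(t_1,\dots,t_d)$ with indeterminates $t_c$, so that

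$$
\operatorname{trdeg}_{\mathbb C}L=N-1+d.
$$

Extend the derivations by $D_{ab}t_c=(\partial_ap)\delta_{bc}-(\partial_bp)\delta_{ac}$, and let $C\supset\mathbb C$ be their common constants in $L$. The elements $y_n=\lambda_n\cdot t$ satisfy

$$
D_{ab}y_n=(\nabla p\wedge\lambda_n)_{ab}=D_{ab}z_n/z_n.
$$

A nontrivial rational combination of the $y_n$ is $\lambda\cdot t$ with $\lambda\neq0$, and by (b) it is not in $C$. The vectors $(D_{ab}t_c)_c$ span the hyperplane annihilated by $\nabla p$. Since the $\lambda_n$ span $\mathbb R^d$, the matrix $(D_{ab}y_n)$ has rank $d-1$.

Ax's theorem now gives $\operatorname{trdeg}_CL\ge N+d-1$. Hence $C$ is algebraic over $\mathbb C$, so $C=\mathbb C$. □

### A.2 Decomposition of closed fields

The next proof uses the standard partial-fraction and Hermite reductions of symbolic integration (Bronstein, 2005).

**Lemma 9 (Decomposition).** *Every closed $X\in E^d$ is a finite sum*

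$$
X=b+\sum_{p\ \mathrm{non\text{-}ridge}}\alpha_p\frac{\nabla p}{p}+\sum_v\psi_v\,v+\nabla h, \tag{11}
$$

*with $b\in\mathbb C^d$, $\alpha_p\in\mathbb C$, $\psi_v\in E_v$, and $h\in E$.*

*Proof.* Put $E^{(n)}=\mathbb C(z_1,\dots,z_n)$. Let $\pi\ne z_n$ be a monic irreducible polynomial in $E^{(n-1)}[z_n]$, of degree $\delta$. By Gauss's lemma, $\pi$ is an $E^{(n-1)}$-multiple of a prime $p$ of $R$. Define

$$
S=E^{(n-1)}[z_n][z_{n+1}^{\pm1},\dots,z_N^{\pm1}],\qquad
V_\pi=\{a/\pi^m:\ m\ge1,\ a\in S,\ \deg_{z_n}a<m\delta\}.
$$

Partial fractions, taken successively in $z_N,\dots,z_1$, give

$$
E=R\oplus\bigoplus_{n,\pi}V_\pi. \tag{12}
$$

We have $S\subset\mathcal O_p$ and $S\cap p^m\mathcal O_p=\pi^mS$, so the degree bound gives $V_\pi\cap\mathcal O_p=0$. Each $\partial_a$ preserves $S$ and does not raise the degree in $z_n$. It therefore preserves every summand of (12). The components of a closed field are thus closed, and we treat them separately.

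If $X=\sum_\lambda X_\lambda e^{\lambda\cdot q}\in R^d$ is closed, then $\lambda\wedge X_\lambda=0$ for all $\lambda$. Hence $X=X_0+\nabla h$ with $h\in R$.

Now let $X=Y/\pi^m\in V_\pi^d$ be closed. Since $\pi/p$ is a unit of $\mathcal O_p$, Lemma 8 gives $Y\equiv\rho\nabla\pi$. Some $\partial_a\pi$ is invertible in the field $E^{(n-1)}[z_n]/(\pi)$. We can therefore choose $\rho\in S$ with $\deg_{z_n}\rho<\delta$. If $m\ge2$, then

$$
X+\nabla\frac{\rho}{(m-1)\pi^{m-1}}
$$

is a closed field in $V_\pi^d$ with pole order at most $m-1$. By induction we may assume $m=1$.

If $p$ is ridge of direction $v$, Lemma 8 gives $\xi\cdot X\in V_\pi\cap\mathcal O_p=0$ for $\xi\perp v$. Thus $X=\psi v$. Closedness and (c) give $\psi\in E_v$.

If $p$ is not ridge, note that $\nabla\pi/\pi-\delta\lambda_n\in V_\pi^d$, because $\pi$ is monic. With $\alpha$ from Lemma 8,

$$
X-\alpha(\nabla\pi/\pi-\delta\lambda_n)\in(V_\pi\cap\mathcal O_p)^d=0.
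$$

Writing $\pi$ as a unit times a product of integer powers of primes of $R$ puts $X$ in the form (11). □

### A.3 Removing extra poles

Apply Lemma 9 to $F\in Z^{-1}R^d$. The $\psi_v$ have no poles at non-ridge primes. By (a), $h$ has pole order at most $m_j-1$ at $p_j$ and has no other non-ridge pole. It follows that $\alpha_p=0$ unless $p$ is one of the $p_j$.

Fix a direction $v$, putting $\psi_v=0$ if it does not occur in (11). Let $\mathcal M$ be the ring of elements of $E$ that are regular at every ridge prime of direction $v$ not dividing $Z$. Equation (11) gives

$$
\partial_vh+\psi_v\in\mathcal M. \tag{13}
$$

Consider the ideal

$$
I=\{a\in R_v:\ ah\in\mathcal M+E_v\}.
$$

Clearing denominators shows that $I\ne0$. The $R_v$-module $\mathcal M+E_v$ is stable under $\partial_v$, and it contains $\partial_vh$ by (13). The identity $(\partial_va)h=\partial_v(ah)-a\,\partial_vh$ therefore shows that $\partial_vI\subset I$.

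The monomials of $R_v$ are eigenvectors of $\partial_v$ with distinct eigenvalues. A nonzero stable ideal thus contains a monomial, so $1\in I$.

Write $h=\tilde h+h_v$ with $\tilde h\in\mathcal M$ and $h_v\in E_v$. Replace $h$ by $\tilde h$ and $\psi_v$ by $\psi_v+\partial_vh_v$. This preserves (11) and changes poles only at ridge primes of direction $v$. By (13), the new $\psi_v$ lies in $\mathcal M\cap E_v$. If $v\in\mathcal V$, it therefore equals $B_v/A_v^n$ for some $B_v\in R_v$ and $n$. Otherwise it lies in $R_v$, and $\psi_vv$ can be absorbed into $b+\nabla h$ without adding poles.

Only finitely many directions need this treatment. Afterwards every pole of $h$ divides $Z$. Taking a common $n$ proves (3).

### A.4 The case without repeated factors

Suppose $Z$ is squarefree. By Lemma 8, subtracting a suitable $\sum_j\alpha_j\nabla p_j/p_j$ from $F$ removes all non-ridge poles. We remove the ridge poles one direction at a time.

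Let $X\in(AC)^{-1}R^d$ be closed, where $A=A_v$ and $C$ is the product of the other remaining ridge factors. For $\xi\perp v$, Lemma 8 gives $\xi\cdot X\in C^{-1}R$. Write $v\cdot X=f/(AC)$. Since $\partial_\xi(v\cdot X)=\partial_v(\xi\cdot X)\in C^{-2}R$ and $\partial_\xi A=0$,

$$
C\,\partial_\xi f-f\,\partial_\xi C\equiv0\pmod A. \tag{14}
$$

Choose $\xi\perp v$ with $\xi\cdot\lambda\ne0$ for all $\lambda\in\Lambda\setminus\mathbb Rv$, and grade $R$ by $\xi\cdot\lambda$. The degree-zero part is $R_v$, so $R/(A)$ is also graded. The top component $C_\mu$ of $C$ is a monomial, hence a unit.

Put $B=f_\mu/C_\mu\in R_v$ and $\tilde f=f-BC$. Then $\tilde f$ satisfies (14) and has no component of degree $\mu$. Suppose it is nonzero in $R/(A)$, with top degree $\mu'\ne\mu$. The component of (14) in degree $\mu+\mu'$ is then $(\mu'-\mu)C_\mu\tilde f_{\mu'}\not\equiv0$, a contradiction. So $A\mid\tilde f$, and $X-(B/A)v$ is a closed field in $C^{-1}R^d$.

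We may change $B$ modulo $A$. Identify $\operatorname{Newt}A$ with an interval $[a_-,a_+]$, and let $\epsilon>0$ be the smallest gap in $\operatorname{supp}A$. A term with exponent $t>a_+$ is congruent to a sum of terms with exponents in $(a_-,t-\epsilon]$. The symmetric statement holds for $t<a_-$. Finitely many such steps give $\operatorname{supp}B\subset\operatorname{Newt}A$.

After all directions are treated, the remainder

$$
F-\sum_j\alpha_j\frac{\nabla p_j}{p_j}-\sum_v\frac{B_v}{A_v}v
$$

lies in $R^d$. Each displayed term is bounded at both ends of a generic line. An exponential sum with this property is constant, which proves the last assertion of Theorem 1.

### A.5 Queries on a sphere

Write $(\prod_\nu Z_\nu)^2\operatorname{curl}F=\sum_ae^{a\cdot q}\Theta_a$, where the $\Theta_a$ are nonzero real two-forms. Suppose this sum is nonempty.

Condition 4 makes $\operatorname{curl}F$ vanish on the tangent spaces $q^\perp$. Thus

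$$
\sum_ae^{a\cdot q}\,q\wedge\Theta_a=0 \tag{15}
$$

on an open part of the sphere, and hence on the whole sphere by analyticity. Since $d\ge3$, we can choose $x$ on the sphere so that every $x\wedge\Theta_a\ne0$ and the numbers $a\cdot x$ are distinct. Let $a_*$ maximize $a\cdot x$, and take $y\perp x$ on the sphere.

Analytic continuation along the great circle through $x$ and $y$ gives (15) at $q=x\cosh\tau+\mathrm iy\sinh\tau$. Divide by $e^{a_*\cdot q}\cosh\tau$ and let $\tau\to\infty$. We obtain $(x+\mathrm iy)\wedge\Theta_{a_*}=0$, whose real part contradicts the choice of $x$. Hence $\operatorname{curl}F=0$. This completes the proof of Theorem 1. □

## B Proof of Cartesian rigidity

Independence of the blocks shows that the values (7) give the gradient of (8). The Hessian of (8) is $\sum_j\alpha_j\Sigma_j(q)$, where $\Sigma_j(q)$ is a covariance matrix with range $W_j$. For each $j$, test it on a vector orthogonal to all the other blocks but not to $W_j$. This gives the convexity criterion. The parameters in (7) are uniquely determined by the values, so that family has dimension $d+r$.

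It remains to prove necessity. The case $P=1$ is trivial, so let $P\ge2$ and let $F$ be conservative. Put $Q=\operatorname{conv}K$ and $\langle x,y\rangle=x^\top My$. Every key is a vertex of $Q$, and every point of $Q\setminus K$ lies strictly inside the ellipsoid.

For $\ell\in\mathbb R^d$, let $\operatorname{in}_\ell f$ be the sum of the terms of $f$ whose exponents maximize $\ell\cdot\lambda$. This operation is multiplicative.

Write $Z$ as a product of primes, with multiplicity, and let $T$ be the sum of their supports. This finite set contains $K$ and a translate of the support of every factor of $Z$. Choose $\xi,\eta\in\mathbb R^d$ generically and put

$$
\ell_\tau=\eta+\tau\xi\qquad(\tau\in\mathbb R). \tag{16}
$$

Then $\xi$ separates the points of $T$, and so does $\ell_\tau$ except at finitely many *exceptional* values of $\tau$. At each exceptional value, the vectors of $T-T$ orthogonal to $\ell_\tau$ are all parallel. Thus $\ell_\tau$ always exposes a vertex or an edge of $Q$, and an edge contains exactly two keys.

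### B.1 Edges determine the scales

Let $f$ be a nonunit factor of $Z$. Its top exponent under $\ell_\tau$ is different for $\tau\ll0$ and $\tau\gg0$. So $\operatorname{in}_\ell f$ is not a monomial for some $\ell=\ell_\tau$, and this $\ell$ exposes an edge $[k,k']$ of $Q$.

For any $\ell$ exposing an edge $[k,k']$, put $e=k'-k$ and $\hat f(t)=(\operatorname{in}_\ell f)(te/|e|^2)$. Then, for a real constant $\gamma$,

$$
\hat Z(t)=e^{\gamma t}(w_k+w_{k'}e^t). \tag{17}
$$

Its complex zeros are simple and form a progression $t_0+2\pi\mathrm i\mathbb Z$.

The support of $\operatorname{in}_\ell f$ is parallel to $e$. If it is not a single point, then $\hat f$ has at least two distinct exponents. It therefore has a complex zero, since a zero-free entire function of order at most one is a single exponential by Hadamard's theorem. Hence $f^2\nmid Z$.

So $Z$ is squarefree, and Theorem 1 gives

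$$
F=b+\sum_j\alpha_j\frac{\nabla p_j}{p_j}+\sum_v\frac{B_v}{A_v}v,\qquad\operatorname{supp}B_v\subset\operatorname{Newt}A_v. \tag{18}
$$

Evaluate (18) at $q=te/|e|^2+\zeta\ell$, take the inner product with $e/|e|^2$, and let $\zeta\to+\infty$. Ridge terms with $\ell\cdot v\ne0$ tend to constants. With $\theta=(u_{k'}-u_k)\cdot e/|e|^2\in\mathbb R$, we obtain an identity of meromorphic functions of $t$:

$$
\theta\,\frac{w_{k'}e^t}{w_k+w_{k'}e^t}=\text{const}+\sum_j\alpha_j\frac{\hat p_j'}{\hat p_j}+\frac{\tilde B}{\hat A_v}. \tag{19}
$$

The last term occurs only for a direction $v\in\mathcal V$ parallel to $e$. There $\operatorname{in}_\ell A_v=A_v$ and $\tilde B(t)=B_v(te/|e|^2)\,(v\cdot e)/|e|^2$.

The left side of (19) has residue $\theta$ at every zero of $\hat Z$. Each of these zeros belongs to exactly one denominator on the right. Hence $\alpha_j=\theta$ whenever $\operatorname{in}_\ell p_j$ is not a monomial.

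If the last term occurs, then $\tilde B-\theta\hat A_v'$ vanishes at every zero of $\hat A_v$. Consequently

$$
e^{-\gamma t}\,(\tilde B-\theta\hat A_v')\,\hat Z/\hat A_v
$$

is an exponential sum with exponents in $[0,1]$ that vanishes on $t_0+2\pi\mathrm i\mathbb Z$. Distinct characters of $\mathbb Z$ are linearly independent, so only the exponents $0$ and $1$ occur. The sum is then a multiple of $w_k+w_{k'}e^t$. It follows that

$$
(B_v/A_v)\,v=\theta\,\nabla A_v/A_v+\text{const}.
$$

Each $p_j$ and each $A_v$ has a nonmonomial initial form at some edge. Thus every term of (18) is a constant plus a real multiple of a logarithmic gradient. Group the factors with equal coefficients, and absorb the unit into one group. We get

$$
Z=f_1\cdots f_J,\qquad F=b+\sum_{j=1}^J\alpha_j\frac{\nabla f_j}{f_j}, \tag{20}
$$

with **distinct** real $\alpha_j$. The same comparison of residues gives

$$
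\text{if }\ell\text{ exposes an edge of }Q,\text{ at most one }\operatorname{in}_\ell f_j\text{ is not a monomial.} \tag{21}
$$

### B.2 Structure of an extreme cancellation

A *tuple* is an element $t=(t_1,\dots,t_J)$ of $\prod_j\operatorname{supp}f_j$. Put

$$
\sigma(t)=\sum_jt_j\in Q,\qquad\omega(t)=\prod_jf_j[t_j]\ne0,\qquad\mu(t)=\sum_j\alpha_jt_j.
$$

Expanding (20) gives

$$
\sum_kw_ke^{k\cdot q}=\sum_t\omega(t)e^{\sigma(t)\cdot q},\qquad
\sum_kw_k(u_k-b)e^{k\cdot q}=\sum_t\omega(t)\mu(t)e^{\sigma(t)\cdot q}. \tag{22}
$$

A vertex of a Minkowski sum has a unique decomposition, so **every key is the sum of exactly one tuple**. Let $\mathcal N\subset T$ be the set of tuple sums that are not keys. For $x\in\mathcal N$, (22) gives

$$
\sum_{\sigma(t)=x}\omega(t)=0,\qquad\sum_{\sigma(t)=x}\omega(t)\mu(t)=0. \tag{23}
$$

**Lemma 10 (Three factors).** *Suppose $\mathcal N\neq\emptyset$, and let $\ell$ separate the points of $T$. Let $k$ and $x$ maximize $\ell$ on $K$ and $\mathcal N$, respectively. Let $t^0$ be the tuple of $k$, and put $c=x-k$. Then $t_j^0+c\in\operatorname{supp}f_j$ for at least three indices $j$.*

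*Proof.* Each $t_j^0$ is the unique maximizer of $\ell$ on $\operatorname{supp}f_j$. Call a nonzero vector $y\in\operatorname{supp}f_j-t_j^0$ a *move of color $j$*, and call $\ell\cdot y<0$ its *height*. A tuple corresponds to a set of moves of distinct colors, and its sum is $k$ plus the total of these moves. If that total is higher than $c$, the tuple's sum is a key, by the choice of $x$.

Put $\Gamma(y)=\langle k+y-o,\,k+y-o\rangle-1$. This quadratic polynomial vanishes whenever $k+y$ is a key. Since $x$ is inside the ellipsoid, $\Gamma(c)=-2\kappa$ with $\kappa>0$.

*Step 1: a tuple with sum $x$ has at most two moves.* Every proper subset of its moves has total higher than $c$, so $\Gamma$ vanishes at that total. If there were three or more moves, we could divide them into three nonempty groups. The third difference of a quadratic is zero, so $\Gamma(c)=0$, a contradiction.

For two moves $y,y'$ of different colors, the second difference is

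$$
2\langle y,y'\rangle=\Gamma(y+y')-\Gamma(y)-\Gamma(y')+\Gamma(0).
$$

It gives

$$
\langle y,y'\rangle=0\ \text{ if }\ \ell\cdot(y+y')>\ell\cdot c,\qquad
\langle y,y'\rangle=-\kappa\ \text{ if }\ y+y'=c. \tag{24}
$$

Suppose that $n\ge1$ tuples with sum $x$ have exactly two moves. Call them *pairs*. Each move $y$ in a pair gives a key $k+y$, whose tuple is unique. The vector $y$ therefore determines its color, and hence its pair. So the $2n$ moves are distinct vectors, and they have distinct heights.

*Step 2: orthogonality between pairs.* Choose as the *reference pair* the one whose higher move is lowest. Rename its two colors $1$ and $2$. Label the moves of each pair $a_i,b_i$ so that no $a_i$ has color $2$ and no $b_i$ has color $1$. This is possible because the two moves of a pair have different colors. We claim that

$$
\ell\cdot a_i>\ell\cdot a_j\quad\Longrightarrow\quad\langle a_i,b_j\rangle=0. \tag{25}
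$$

Since $a_i+b_i=a_j+b_j=c$, the highest of these four moves is $a_i$ or $b_j$. Suppose it is $a_i$; the other case follows by exchanging the labels $a,b$ and the colors $1,2$. Then $a_i$ is higher than both moves of pair $j$ and both moves of the reference pair. By (24), it is orthogonal to each of those moves whose color differs from its own.

If $a_i$ has color $1$, this includes $b_j$. Otherwise $a_i$ has neither color $1$ nor color $2$. It is then orthogonal to both reference moves, and hence to $c$. It is also orthogonal to at least one of $a_j,b_j$. Their sum is $c$, so it is orthogonal to both. This proves (25).

*Step 3: there are no pairs.* Number the pairs so that $\ell\cdot a_1>\dots>\ell\cdot a_n$. Set $a_0=b_{n+1}=0$ and $a_{n+1}=b_0=c$. Then $\langle a_i,b_j\rangle=0$ for all $0\le i<j\le n+1$. The vectors

$$
e_i=a_{i+1}-a_i=b_i-b_{i+1}\qquad(0\le i\le n)
$$

all satisfy $\ell\cdot e_i<0$. For $i<j$,

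$$
\langle e_i,e_j\rangle=\langle a_{i+1}-a_i,\,b_j-b_{j+1}\rangle=\langle a_{i+1},b_j\rangle\in\{0,-\kappa\}.
$$

Such vectors are linearly independent, by the usual argument for simple roots (Humphreys, 1972, §10.1). Indeed, write a linear relation as $y=\sum_{i\in I}\gamma_ie_i=\sum_{j\in I'}\gamma_je_j$, with $I,I'$ disjoint and all coefficients positive. Then $\langle y,y\rangle\le0$, so $y=0$. Applying $\ell$ shows that $I$ and $I'$ are empty.

Thus $a_1,\dots,a_n,c$ are linearly independent over $\mathbb R$, and hence over $\mathbb C$. By (23),

$$
\sum_{\sigma(t)=x}\omega(t)\big(\mu(t)-\mu(t^0)\big)=0. \tag{26}
$$

A tuple with one move contributes a multiple of $c$ to this sum. If $a_i$ and $b_i$ have colors $j$ and $j'$, then pair $i$ contributes $\omega(t)(\alpha_j-\alpha_{j'})a_i$ modulo $c$. This coefficient is nonzero, contradicting independence. So there are no pairs.

*Step 4: counting the colors.* Every tuple with sum $x$ now consists of the single move $c$ in some color. Let $\mathcal J\neq\emptyset$ be the set of these colors. Equations (23) and (26) become

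$$
\sum_{j\in\mathcal J}\omega_j=0,\qquad\sum_{j\in\mathcal J}\alpha_j\omega_j=0.
$$

The $\omega_j$ are nonzero and the $\alpha_j$ are distinct, so $|\mathcal J|\ge3$. □

### B.3 Cancellation is impossible

Suppose $\mathcal N\ne\emptyset$. For nonexceptional $\tau$, let $k(\tau)$ and $x(\tau)$ maximize $\ell_\tau$ on $K$ and $\mathcal N$. Put

$$
\chi(\tau)=\xi\cdot\big(x(\tau)-k(\tau)\big).
$$

For $\tau\ll0$, the key $k(\tau)$ is the unique minimizer of $\xi$ on $Q$, so $\chi(\tau)>0$. For $\tau\gg0$, it is the unique maximizer, so $\chi(\tau)<0$. We obtain a contradiction by showing that $\chi$ never decreases.

The function $\chi$ is constant between exceptional values. Let $k,x$ be the maximizers just before an exceptional value $\tau_0$, and let $k',x'$ be those just after it. Put $e=k'-k$ and $c=x-k$. We claim that $x+e\in\mathcal N$.

This is clear if $e=0$. Otherwise $\ell_{\tau_0}$ exposes the edge $[k,k']$. By (21), the tuples of $k$ and $k'$ differ in only one color. Lemma 10 supplies at least two other colors in which $c$ can be added. Adding $c$ to the tuple of $k'$ in either of these colors gives two different tuples with sum $k'+c=x+e$. A key has only one tuple, so $x+e\in\mathcal N$.

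Since $\ell_{\tau_0}\cdot e=0$, the point $x+e$ maximizes $\ell_{\tau_0}$ on $\mathcal N$. Among all such maximizers, $x'$ has the largest inner product with $\xi$. Hence $\xi\cdot x'\ge\xi\cdot(x+e)$, which is

$$
\xi\cdot(x'-k')\ge\xi\cdot(x-k).
$$

So $\chi$ is nondecreasing, a contradiction. Therefore $\mathcal N=\emptyset$.

### B.4 The factors form a Cartesian splitting

The map $\sigma$ is now a bijection from tuples to keys. Take $i\ne j$, two exponents $t_i,t_i'$ of $f_i$, and two exponents $t_j,t_j'$ of $f_j$. Fix all the other entries of a tuple. The four resulting sums lie on the ellipsoid, so the second difference of its equation gives

$$
\langle t_i-t_i',\,t_j-t_j'\rangle=0.
$$

The nonzero spaces $W_j'=\operatorname{span}(\operatorname{supp}f_j-\operatorname{supp}f_j)$ are therefore mutually orthogonal, and $W=\bigoplus_jW'_j$. By (22),

$$
\frac{w_{\sigma(t)}}{Z(0)}=\prod_j\frac{f_j[t_j]}{f_j(0)},\qquad u_{\sigma(t)}=b+\sum_j\alpha_jt_j.
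$$

The first identity says that the components of a random key are independent, so $(W_j')$ is a Cartesian splitting. The second shows that $b$ is real and, after a shift of $b$, gives (7) for this splitting. By Lemma 4 the finest splitting refines it, so (7) holds for the finest splitting as well. This completes the proof of Theorem 5. □
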